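# A Trade-off between Approximation Ratio and Time in Decentralized Control, Tight under ETH

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximating the optimal value of a two-agent decentralized POMDP is known to be NEXP-hard. This does not say how much computation is saved by accepting a worse ratio. We answer that question for finite-horizon processes with nonnegative rewards, when the ratio is a power of the number of states.

Let $S$, $\mathcal A$ and $\Omega$ be the sets of states, actions and observations, and let $T$ be the horizon. Fix $\alpha\ge0$ and put $j=\lfloor\alpha\rfloor+1$. The ratio $|S|^\alpha$ can be attained in time $\exp(O(|\Omega|^{T/j+1}\log|\mathcal A|))$ times a polynomial in the input size. Under the Exponential Time Hypothesis (ETH), the coefficient $1/j$ cannot be lowered. The optimal coefficient is therefore a staircase that drops exactly at the integer values of $\alpha$. Unconditionally, the ratio cannot be attained even nondeterministically in time $|\Omega|^{cT}$ times a polynomial, for any $c<1/j$. The lower bounds use action and observation sets that grow with the instance.

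## 1 Introduction

Bernstein et al. [6] proved that optimal finite-horizon control by two cooperating agents is NEXP-complete. Rabinovich, Goldman and Rosenschein [19] extended the hardness to approximation, by letting the environment play the verifier of a multi-prover protocol. Later work studied restricted interactions [1] and the effect of sharing information [14]. As far as we know, the dependence of the running time on the approximation ratio has not been determined.

NEXP-hardness is too coarse to describe this dependence. The reduction of [19] maps a word of length $n$ to a process of value $1$ or at most $2^{-n}$, so it already covers every ratio polynomial in $|S|$. Its horizon, however, is an unspecified polynomial in $n$. The resulting bound is far from the cost of exhaustive search, which enumerates policy trees with about $|\Omega|^T$ nodes.

There is a simple way to trade quality for time. Cut the horizon into $j$ blocks, guess the state at every cut, and search each block separately. Each guess costs a factor of $|S|$. We prove that under ETH this method has the best possible coefficient of $T$ at every ratio $|S|^\alpha$:

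| ratio $\lvert S\rvert^\alpha$ | $0\le\alpha<1$ | $1\le\alpha<2$ | $2\le\alpha<3$ | $\cdots$ |
|---|---|---|---|---|
| optimal coefficient of $T$ | $1$ | $1/2$ | $1/3$ | $\cdots$ |

In particular, giving up a factor of $|S|^{0.99}$ does not improve the coefficient at all, while giving up a factor of $|S|$ halves it.

The proof needs a protocol for $\mathrm{NTIME}(2^n)$ with two properties at once. Each agent must observe only $(1+\eta)n$ bits, and the soundness error must be at most $|S|^{-(1-\eta)}$. Repeating a protocol lowers its error but multiplies the number of observed bits. We instead construct a single run with short questions and small error. We then reduce the state of the environment to a clock and an authentication tag.

Many ingredients are borrowed. The arithmetization follows [3, 5, 18], the bundling of queries along a curve follows [2], and the low-degree test is that of Moshkovitz and Raz [16]. Our inner protocol is an interactive form of low-error composition [9, 17]. It uses sum-check [15] with a streaming verifier, as in [8]. The idea of storing a verifier's memory with the provers is due to Feige and Shamir [10]. We implement it with Li's non-malleable extractor [13], using the encoding of Cheraghchi and Guruswami [7].

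## 2 Markov Decision Processes

In a Markov decision process, actions determine the rewards and the distribution of the next state. In the decentralized, partially observable version, each agent must act on its own observations.

**Definition 1.** A two-agent *Dec-POMDP* consists of:

- finite sets $S$, $\mathcal A$ and $\Omega$, with $|\mathcal A|,|\Omega|\ge2$;
- an initial state $s_0$ and a horizon $T$;
- a kernel $\Pr(s',o^1,o^2\mid s,a^1,a^2)$;
- rewards $r(s,a^1,a^2)\ge0$.

At each of the $T$ steps both agents act, the reward is paid, and the next state and observations are drawn. A *joint policy* maps each agent's past observations to its next action. The *value* $V$ is the largest expected total reward of a joint policy.

Randomization does not increase $V$, so all policies are deterministic. The tables are given explicitly with rational entries, and $T$ is given in unary. We write $\mathrm{size}$ for the input length. Logarithms are to base 2.

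## 3 Multi-Prover Interactive Protocols

In a two-prover protocol, a randomized verifier questions two agents in order to decide whether a formula is satisfiable. The agents learn only what the verifier sends them. This section builds the protocol that our environment will run.

Throughout, $n$ is sufficiently large, and $\varphi$ is a 3-CNF formula with at most $2^nn^{O(1)}$ clauses and variable names of $O(n)$ bits. It is *succinct* if it is given by a circuit of size $\mathrm{poly}(n)$ that computes a clause from its index. It is *explicit* if its clauses are listed. Degree means total degree unless stated otherwise.

### 3.1 Known results

**Theorem 1** ([12, Theorem 1]). *Every language in $\mathrm{NTIME}(2^n)$ reduces in polynomial time to satisfiability of succinct formulas as above, where $n$ is the length of the input word.*

**Theorem 2** (list decoding for the plane-versus-point test [16]). *There is an absolute constant $c_0\ge1$ with the following property. Let $K\subseteq F$ be finite fields, let $M\ge3$, and suppose*

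$$c_0M\left(|K|^{-1/8}+(Md/|F|)^{1/4}\right)\le\delta\le1. \tag{1}$$

*Let $f:F^M\to F$, and let a table assign a polynomial of degree at most $d$ to each plane. Choose a uniform $v\in F^M$ and uniform linearly independent $y,y'\in K^M$, and consider the plane through $v$ with these directions. There are at most $2/\delta$ polynomials of degree at most $d$ such that, except with probability $c_0\delta$, if the table entry agrees with $f$ at $v$ then it is the restriction of one of them.*

**Theorem 3** ([13, Theorem 1.11]). *There is $\beta\in(0,1/4]$ such that, for all large $N$, there is a polynomial-time computable function $\mathrm{Ext}$ from pairs of $N$-bit strings to strings of at least $\beta N$ bits, with the following property. Let $w_1,w_2$ be independent with min-entropy at least $3N/4$. Let $\pi_1,\pi_2$ be maps on $N$-bit strings, at least one of which has no fixed point. Then*

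$$\big(\mathrm{Ext}(w_1,w_2),\ \mathrm{Ext}(\pi_1(w_1),\pi_2(w_2))\big)$$

*is $2^{-\beta N}$-close to the pair obtained by replacing its first component with an independent uniform string.*

We need a version of Theorem 2 in which the list depends only on $f$.

**Lemma 1.** *Assume (1). Let $\mathcal L(f)$ be the set of polynomials of degree at most $d$ that agree with $f$ on at least a $\delta^2$ fraction of $F^M$. Then $|\mathcal L(f)|\le2\delta^{-2}$.*

*Moreover, choose $x\in F^M$, $y,y'\in K^M$ and $t_1,t_2\in F$ uniformly. Let $G$ be a bivariate polynomial of degree at most $d$, chosen from $(x,y,y')$ by any randomized rule. Except with probability $O(\delta)$, if $G(t_1,t_2)=f(x+t_1y+t_2y')$ then $G$ is the restriction of a member of $\mathcal L(f)$ to this parametrized plane.*

*Proof.* Distinct polynomials agree on at most a fraction $d/|F|\le\delta^4/81$ of the points. If the list had $\lfloor2\delta^{-2}\rfloor+1$ members, inclusion–exclusion would give the union of their agreement sets measure greater than $1$.

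The directions are linearly dependent with probability $O(\delta)$. Otherwise, given the plane, the queried point is uniform on it and independent of $(x,y,y',G)$. Sampling this tuple separately for each plane gives a random table with the same error probability. Apply Theorem 2 to each such table. Those of its polynomials that lie outside $\mathcal L(f)$ agree with $f$ at the queried point with total probability at most $(2/\delta)\delta^2$. ∎

### 3.2 From formulas to polynomial identities

Repeat clauses until there are $2^{\nu-2}$ of them, with $\nu=n+O(\log n)$. View a point $x\in\mathbb F_2^\nu$ as a clause index followed by a two-bit slot. Slots $00$, $10$ and $01$ hold the three literals of the clause, and slot $11$ repeats the first. Let $\mathrm{data}(x)$ be the bit string consisting of $x$ and the name and sign of the literal at $x$. Write $e_1,\dots,e_\nu$ for the standard basis.

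**Lemma 2.** *One can compute $\mathrm{poly}(n)$ equations of degree at most two in the values at $x,x+e_1,\dots,x+e_\nu$ of $\mathrm{poly}(n)$ Boolean tables on $\mathbb F_2^\nu$. Their coefficients do not depend on $x$. Some of the tables are designated as data tables.*

*The equations have a solution, valid at every $x$ and with data tables equal to $\mathrm{data}$, exactly when $\varphi$ is satisfiable. For succinct $\varphi$, the equations also force the data tables to equal a translate of $\mathrm{data}$.*

*Proof.* Give each point a record consisting of its variable name and a proposed truth value. Every permutation of the cube can be realized in $2\nu-1$ rounds, each of which exchanges records across some edges of one prescribed direction [4]. Introduce tables for the records after each round, and impose three conditions at $x$.

1. If $x$ is in slot $00$, the initial records at $x$ and at its neighbors in slots $10$ and $01$ satisfy the clause.
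2. Each round preserves the unordered pair of records at $x$ and at its neighbor in that round's direction.
3. If $x$ has a successor in Gray-code order, the final name at $x$ is at most the final name at the successor. If the names are equal, so are the truth values.

The successor is a neighbor of $x$, in a direction computable from $\mathrm{data}(x)$. Conditions 2 and 3 can be met exactly when all occurrences of each variable have the same value. Condition 1 then says that $\varphi$ is satisfied.

These conditions form a circuit of size $\mathrm{poly}(n)$. Add a table and a quadratic equation for each gate, and the equation $W(x)^2=W(x)$ for every table $W$.

For succinct $\varphi$, let $W_1,\dots,W_\nu$ be the data tables meant to hold the bits of $x$. Add the equations $W_l(x+e_i)=W_l(x)+[i=l]$, which force these tables to hold $x+c$ for a constant $c$. Compute the other data tables from them, using the circuit for $\varphi$. ∎

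The equations are invariant under translation. Hence a solution whose data tables are a translate of $\mathrm{data}$ also shows that $\varphi$ is satisfiable.

Let $g\ge2$ and $C$ be integer constants, to be chosen later, and let $\kappa$ be the power of two in $[n^C,2n^C)$. Take fields $K\subset F$ of sizes $\kappa$ and $q=\kappa^g$, and an $\mathbb F_2$-subspace $H\subset F$ of size $h=\kappa^{g-1}$. Put

$$m=\lceil\nu/\log h\rceil,\qquad M=m+1,\qquad D=2mh+p.$$

Here $p\ge n$ is the polynomial bound in the next lemma, which does not depend on $g$ or $C$. We require $C$ to be large enough that $\kappa\ge p^{50}$.

**Lemma 3.** *One can compute shifts $\sigma_1=0,\sigma_2,\dots,\sigma_p\in F^m$ and a system in unknown functions $f_1,\dots,f_p:F^m\to F$, of which $m$ are named $X_1,\dots,X_m$. The system consists of:*

- *at most $p$ equations of degree at most two in the values $f_i(x+\sigma_{i'})$, with coefficients independent of $x$;*
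- *for explicit $\varphi$ only, at most $p$ side conditions $f_i(x)=\Delta_i(X_1(x),\dots,X_m(x))$, where the $\Delta_i$ are known polynomials.*

*If $\varphi$ is satisfiable, some polynomials of degree at most $2mh$ satisfy the system at every $x$. Otherwise, any polynomials of degree at most $D$ satisfy it at no more than a $2D/q$ fraction of the points $x$.*

*Proof.* The nonzero shifts form an $\mathbb F_2$-basis of $F^m$ that extends a basis of $H^m$. Identify $e_1,\dots,e_\nu$ with $\nu$ of the basis vectors of $H^m$. A table on the cube extends to $H^m$ by ignoring the other basis directions. It then extends to a polynomial of individual degree less than $h$. Let the $\Delta_i$ be these extensions of the correct data tables.

The polynomial $Z(Y)=\prod_{a\in H}(Y-a)$ has the form $\sum_{i=0}^{\log h}z_iY^{2^i}$. Take an unknown function for each table of Lemma 2. Add unknowns $X_l=Y_{l,0},\dots,Y_{l,\log h}$ and $R_{E,l}$, for $1\le l\le m$ and each equation $E=0$ of Lemma 2. For every shift $\sigma$, impose

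$$X_l(x+\sigma)=X_l(x)+\sigma[l],\qquad Y_{l,i+1}(x)=Y_{l,i}(x)^2,\qquad E=\sum_{l=1}^m R_{E,l}(x)\sum_i z_iY_{l,i}(x),$$

where $\sigma[l]$ is the $l$-th coordinate of $\sigma$. In the explicit case, impose the side conditions on the data tables. Since $m\log q\le3n$, all the counts are bounded by a polynomial $p$ independent of $g$ and $C$. Pad the lists of shifts and unknowns to length $p$.

Suppose $\varphi$ is satisfiable. Extend a solution of Lemma 2, and set $X_l(x)=x_l$. Each $E$ becomes a polynomial of degree at most $2mh$ that vanishes on $H^m$. Successive division by $Z(x_1),\dots,Z(x_m)$ leaves remainder zero and gives the quotients $R_{E,l}$.

Suppose $\varphi$ is unsatisfiable. If an equation fails somewhere, it defines a nonzero polynomial of degree at most $2D$, and the Schwartz–Zippel lemma applies.

Otherwise $(X_1,\dots,X_m)(x)=x+c$ for a constant $c$, and the equations of Lemma 2 hold on $c+H^m$. In the succinct case this is a contradiction. In the explicit case some side condition must fail somewhere. Then $f_i(x)-\Delta_i(x+c)$ is a nonzero polynomial of degree at most $D$, and Schwartz–Zippel applies again. ∎

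### 3.3 A protocol with short questions

**Labels.** Fix distinct $\xi_1,\dots,\xi_p\in F$ and a curve $\gamma:F\to F^m$ of degree less than $p$ with $\gamma(\xi_i)=\sigma_i$. For $u=(x,y,y')\in F^m\times K^M\times K^M$ and $\theta\in F^4$, let

$$\Phi_u(\theta)=(\theta_4,\ x+\gamma(\theta_3))+\theta_1y+\theta_2y'\in F^M.$$

A *label* is a polynomial $P(\theta)$ of degree at most $Dp$, whose degree in $(\theta_1,\theta_2)$ is at most $D$. It is *valid* if the system of Lemma 3 holds when $P(0,0,\xi_{i'},\xi_i)$ is substituted for $f_i(x+\sigma_{i'})$. Validity does not depend on $u$.

If $\varphi$ is satisfiable, interpolate the solution of Lemma 3 into a polynomial $f$ on $F^M$ of degree at most $D$, with $f(\xi_i,x)=f_i(x)$. Then $f\circ\Phi_u$ is a valid label for every $u$.

A label has at most $q^4$ coefficients. Fix $J\subset F$ of size $\lceil n^{1/4}\rceil$ and a constant $k\ge3$ with $|J|^k\ge q^4$. Assign the coefficients to distinct positions in $J^k$. Every polynomial $U$ on $F^k$ then determines a label $P_U$ through its values at these positions. Conversely, every label has an *encoding* $U$ of individual degree less than $|J|$.

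**The protocol.** In each step the agents may speak, and the verifier then replies. Let $B$ be one more constant, to be chosen last.

1. *Questions.* The verifier draws a secret uniform $\theta\in F^4$. It generates a uniform $u=(x,y,y')$, at a rate of $B$ coordinates of each vector per step. It sends these coordinates to agent 2, sends the corresponding coordinates of $v=\Phi_u(\theta)$ to agent 1, and forgets them.

2. *Commitment.* Agent 1 sends a value $a\in F$.

3. *Relay.* Agent 2 sends $y$ and $y'$, at a rate of $Bg$ elements of $K$ per step. The verifier forwards them to agent 1 without checking them. It then sends $\theta$ to agent 1.

4. *Verification.* Except for $x'$ below, messages now carry one element of $F$ per step.

   (a) In the explicit case, agent 1 states a vector $x'\in F^m$ in a single step. Let $\psi_0,\psi_1,\dots$ be the following polynomials, of degree at most two in the coefficients of a label $P$:
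   - the polynomial $P(\theta)-a$;
   - the equations of Lemma 3;
   - in the explicit case, $X_l-x'_l$ for each $l$, and $f_i-\Delta_i(x')$ for each side condition, where $X_l$ and $f_i$ denote the label's values at shift zero.

   In the same step the verifier draws and reveals a uniform $\rho\in F$. We can write

$$\sum_e\rho^e\psi_e(P_U)=c+\sum_{i,i'\in J^k}\big[\Gamma(i,i')U(i)U(i')+\Gamma'(i,i')U(i)\big], \tag{2}$$

   where $\Gamma$ and $\Gamma'$ have individual degree less than $|J|$ and are determined by $\theta$ and $\rho$. The verifier computes $c$, sets its *running claim* to $-c$, and forgets $x'$.

   (b) For each of the $2k$ summation variables, the verifier secretly draws a uniform challenge in $F$. Agent 1 sends a univariate polynomial of degree at most $(k+1)|J|$. The verifier checks that its sum over $J$ equals the running claim. It replaces the claim by the value at the challenge, and then reveals the challenge. The challenges form a point $(\zeta,\zeta')\in F^k\times F^k$.

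   (c) The verifier reveals a uniform $\zeta''\in F^k$ and secretly draws uniform $t_1,t_2\in F$. Agent 1 sends a bivariate polynomial $G$ of degree at most $k|J|$. The verifier checks that the running claim equals
$$\Gamma(\zeta,\zeta')G(0,0)G(1,0)+\Gamma'(\zeta,\zeta')G(0,0).$$

   (d) The verifier sends $v'=\zeta+t_1(\zeta'-\zeta)+t_2\zeta''$ to agent 2, who returns an element of $F$. It accepts if this element equals $G(t_1,t_2)$ and all earlier checks passed.

**Completeness.** Suppose $\varphi$ is satisfiable. Agent 1 sends $a=f(v)$. After an honest relay it can recover $u$, so both agents know the encoding $U$ of $f\circ\Phi_u$. Agent 1 sends $x'=x$, the true partial sums in (b), and the restriction of $U$ to the plane in (c). Agent 2 returns $U(v')$. The verifier always accepts.

**Resources.** The verifier knows each evaluation point before the corresponding polynomial arrives, so it can process the coefficients one at a time. Apart from the step number, its memory consists of $O(k)$ field elements and a failure flag. This is a string of $\mu=O(\log n)$ bits, where $\mu$ does not depend on $B$.

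Each message from the verifier fits in $B(g+2)\log\kappa$ bits. The number of steps is

$$T_0\le(1+2/g)M/B+O(\sqrt n)\le n.$$

Since $M(g-1)\log\kappa=n+O(\log n)$, we have

$$T_0\,B(g+2)\log\kappa\le\frac{(1+2/g)(g+2)}{g-1}\,n+o(n). \tag{3}$$

### 3.4 Soundness

**Lemma 4.** *Suppose $\varphi$ is unsatisfiable. Let $f:F^M\to F$ be arbitrary, and assign valid labels $P_u$ to some of the questions $u$. Then*

$$\Pr_{u,\theta}\big[P_u\text{ is defined and }P_u(\theta)=f(\Phi_u(\theta))\big]=O(\kappa^{-1/10}).$$

*Proof.* Use Lemma 1 with $d=D$ and $\delta=\kappa^{-1/10}$. Condition (1) holds because $M\le p$, $D/q\le3m/\kappa$ and $\kappa\ge p^{50}$.

For fixed $\theta_3$, the base point $(\theta_4,x+\gamma(\theta_3))$ is uniform in $F^M$. Together with $y$ and $y'$, it determines $G=P_u(\cdot,\cdot,\theta_3,\theta_4)$. Take $G=0$ when $P_u$ is undefined. Outside an event of probability $O(\delta)$, the event in the lemma therefore implies $P_u(\theta)=Q(\Phi_u(\theta))$ for some $Q\in\mathcal L(f)$.

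Fix $Q$. If $P_u\ne Q\circ\Phi_u$, these polynomials agree at $\theta$ with probability at most $Dp/q$. If $P_u=Q\circ\Phi_u$, the polynomials $Q(\xi_i,\cdot)$ satisfy the system at $x$, which has probability at most $2D/q$ by Lemma 3. As $(p+2)D/q\le\kappa^{-1/2}$, the total is at most $O(\delta)+2\delta^{-2}\kappa^{-1/2}=O(\delta)$. ∎

**Lemma 5.** *For each $b:F^k\to F$ there is a list $\Lambda(b)$ of at most $2\kappa^{1/15}$ valid labels with the following property. Fix $\theta$ and $a$ such that no $P\in\Lambda(b)$ has $P(\theta)=a$. If agent 2 answers $b(v')$, then part 4 accepts with probability $O(\kappa^{-1/30})$, whatever agent 1 does.*

*Proof.* Use Lemma 1 in dimension $k$, with both fields equal to $F$, degree $k|J|$ and $\delta=\kappa^{-1/30}$. Let $\Lambda(b)$ consist of the valid labels among the $P_U$ with $U\in\mathcal L(b)$.

The triple $(\zeta,\zeta'-\zeta,\zeta'')$ is uniform, and $G$ is chosen without knowledge of $t_1,t_2$. Except with probability $O(\delta)$, acceptance thus implies that $G$ is the restriction of some $U\in\mathcal L(b)$. By the check in (c), the final running claim then equals the summand of (2) for this $U$, evaluated at $(\zeta,\zeta')$.

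Fix $U\in\mathcal L(b)$. Its label is invalid or has the wrong value at $\theta$. Hence some $\psi_e(P_U)$ is nonzero, whatever $x'$ is. Expression (2) then vanishes with probability at most $3p/q$ over $\rho$.

If it does not vanish, the initial claim is false for $U$. In a round of (b) whose check passes, a false claim becomes true only if two distinct polynomials of degree at most $(k+1)|J|$ agree at the challenge. A union bound over the rounds and the list gives

$$O(\delta)+2\delta^{-2}\,\frac{3p+2k(k+1)|J|}{q}=O(\delta).\qquad∎$$

### 3.5 Storing memory with the provers

The error of this protocol is much larger than $2^{-\mu}$. To close the gap, the verifier will hand its memory to the agents and keep only a short tag. A *rectangle* is a product of two sets of strings.

**Lemma 6.** *For $\mu,\lambda=O(\log n)$, there are $N=O(\log n)$ and a polynomial-time computable map*

$$\mathrm{Dec}:\{0,1\}^N\times\{0,1\}^N\to\{0,1\}^\mu\times\{0,1\}^\lambda$$

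*with the following properties. Given any $z\in\{0,1\}^\mu$, draw shares $(w_1,w_2)$ uniformly among the pairs whose image has first component $z$. Call the second component the tag $\tau$. Then:*

1. *The probability of any rectangle is within $q^{-3}$ of its probability under the uniform distribution.*
2. *For all maps $\pi_1,\pi_2$, the probability that $\mathrm{Dec}(\pi_1(w_1),\pi_2(w_2))=(z',\tau)$ for some $z'\ne z$ is at most $2^{1-\lambda}$.*

*Proof.* Choose $N=O(\log n)$ so that $\varepsilon=2^{-\beta N}\le2^{-\mu-\lambda}q^{-3}/8$. Let $\mathrm{Dec}$ output the first $\mu+\lambda$ bits of $\mathrm{Ext}$.

First take $(w_1,w_2)$ uniform, and consider a rectangle of measure $\omega$. Either both of its sides have density at least $\varepsilon$, so that Theorem 3 applies to it, or $\omega\le\varepsilon$. In both cases, the probability of lying in the rectangle and decoding to $z$ is within $\varepsilon$ of $\omega2^{-\mu}$. This includes the whole square. Conditioning on $z$ therefore changes the rectangle's probability by at most $4\varepsilon2^\mu\le q^{-3}$.

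For the second property, split each side according to whether its map fixes the string. This gives four rectangles, and the event is impossible on the one where both strings are fixed. On each of the others, one map can be extended from its side to a map without fixed points. The same two cases show that the probability of lying in that rectangle, decoding to $z$, and retaining the tag after tampering is at most $\omega2^{-\mu-\lambda}+\varepsilon$. The conditional probability is thus at most

$$\frac{2^{-\mu-\lambda}+3\varepsilon}{2^{-\mu}-\varepsilon}\le2^{1-\lambda}.\qquad∎$$

## 4 Approximate Solutions to Decentralized Control

**Definition 2.** An algorithm *attains ratio* $R\ge1$ if it outputs a number in $[V/R,V]$. The *$R$-gap problem* is to accept instances with $V=1$ and reject instances with $V<1/R$.

Attaining ratio $R$ solves the $R$-gap problem. Relative error $\epsilon$ in the sense of [19] corresponds to $R=1/(1-\epsilon)$. We use ETH in its equivalent form that 3-SAT cannot be solved in time subexponential in the number of clauses [11].

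**Theorem 4.** *Fix $\alpha\ge0$ and let $j=\lfloor\alpha\rfloor+1$. The following hold for two-agent Dec-POMDPs with nonnegative rewards.*

*(a) Ratio $|S|^\alpha$ can be attained in time $\exp(O(|\Omega|^{T/j+1}\log|\mathcal A|))\,\mathrm{poly}(\mathrm{size})$. The $|S|^\alpha$-gap problem can be solved nondeterministically in time $|\Omega|^{2T/j}\,\mathrm{poly}(\mathrm{size})$.*

*(b) The $|S|^\alpha$-gap problem is NEXP-hard. For $c<1/j$, it cannot be solved nondeterministically in time $|\Omega|^{cT}\,\mathrm{poly}(\mathrm{size})$.*

*(c) Assume ETH. For $c<1/j$, no deterministic algorithm solves the $|S|^\alpha$-gap problem in time $\exp(O(|\Omega|^{cT+1}\log|\mathcal A|))\,\mathrm{poly}(\mathrm{size})$.*

*Proof of (a).* Divide the horizon into $j$ blocks of length at most $\ell=\lceil T/j\rceil$. Let $V_i(s)$ be the optimal value of blocks $i,\dots,j$, starting from the known state $s$. For a joint policy $\pi$ of block $i$, let $R_\pi(s)$ be its expected reward from $s$, and let $P_\pi(s,s')$ be its probability of ending in $s'$. Define $W_j=V_j$ and

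$$W_i(s)=\max_{\pi,s'}\big(R_\pi(s)+P_\pi(s,s')W_{i+1}(s')\big).$$

Follow the maximizers from $s_0$, and let the agents forget their observations between blocks. Since rewards are nonnegative, the resulting joint policy has value at least $W_1(s_0)$.

Conversely, once the full history of a block is fixed, any joint policy continues as a joint policy for the remaining blocks. Therefore

$$V_i(s)\le\max_\pi\Big(R_\pi(s)+\sum_{s'}P_\pi(s,s')V_{i+1}(s')\Big)\le|S|\max_{\pi,s'}\big(R_\pi(s)+P_\pi(s,s')V_{i+1}(s')\big).$$

Induction gives $V\le|S|^{j-1}W_1(s_0)$, and $j-1\le\alpha$.

A block has at most $|\mathcal A|^{2|\Omega|^\ell}$ joint policies, and each can be evaluated in time $|\Omega|^{2\ell}\,\mathrm{poly}(\mathrm{size})$. Enumerating them gives the first bound. For the second, guess the block policies and intermediate states, and accept if they certify a value of at least $|S|^{-(j-1)}$. ∎

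The lower bounds come from the following reduction.

**Theorem 5.** *Fix $\eta\in(0,1)$ and a polynomially bounded, polynomial-time computable integer $j=j(n)\ge1$. A formula $\varphi$ as in Section 3 can be transformed into a two-agent Dec-POMDP, whose only reward is $0$ or $1$ at the last step, such that:*

1. *$|S|,|\Omega|\le\mathrm{poly}(n)$, $T\le jn$, and $|\Omega|^{T/j}\le2^{(1+\eta)n}$;*
2. *$V=1$ if $\varphi$ is satisfiable;*
3. *$V<|S|^{-(1-\eta)j}$ otherwise.*

*The transformation takes time $\mathrm{poly}(n)$ for succinct $\varphi$, and time $2^{O(n)}$ for explicit $\varphi$.*

*Proof.* We describe the process, bound its size, and then bound its value.

**The process.** Choose the constants in the following order.

- Choose $g$ so that the coefficient of $n$ in (3) is at most $1+\eta/4$.
- Put $\lambda=\lfloor\frac1{30}\log\kappa\rfloor$. Choose $C$ so that $\kappa\ge p^{50}$ and $2^{\eta\lambda}\ge6jn^2$. This determines $k$, $\mu$, and the share length $N$ of Lemma 6.
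- Choose $B$ so that $N\le(\eta/4)B(g+2)\log\kappa$.

The environment performs $j$ consecutive runs of the protocol, so $T=jT_0$. Its state is either a sink or a pair consisting of the step number and a tag $\tau\in\{0,1\}^\lambda$. Every action and every observation consists of a protocol message and an $N$-bit string.

In the first step of a run, the environment starts from the verifier's initial memory. In any other step, it applies $\mathrm{Dec}$ to the two strings in the agents' actions and obtains $(z',\tau')$. If $\tau'\ne\tau$, it moves to the sink. Otherwise it takes $z'$ as the verifier's memory.

It then performs one protocol step and draws fresh shares of the new memory. Each agent observes its protocol message and its own share, and the new tag is stored in the state.

At the end of a run, rejection leads to the sink. The reward is $1$ if all $j$ runs are accepted.

**Size and horizon.** We have $|S|=jT_02^\lambda+1\le2jn2^\lambda$ and $\log|\Omega|=B(g+2)\log\kappa+N$. By (3),

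$$T_0\log|\Omega|\le(1+\eta/4)^2n+o(n)\le(1+\eta)n.$$

In the succinct case, the actions and the verifier's coins in one step have $O(\log n)$ bits. The coefficients $\Gamma,\Gamma'$ are found by interpolation on $J^{2k}$, a set of polynomial size. All pairs of shares can be enumerated. The kernel can therefore be tabulated exactly in polynomial time.

In the explicit case, an action may also contain $x'$, which has $O(n)$ bits. Each $\Delta_i(x')$ can be evaluated in time $2^{O(n)}$, so the tabulation takes time $2^{O(n)}$.

**The gap.** If $\varphi$ is satisfiable, the agents follow the honest strategy and always return their latest shares. Hence $V=1$.

Suppose $\varphi$ is unsatisfiable, and fix policies for one run. Define the *ideal run*, in which shares are issued as before, but the verifier keeps its true memory and ignores the returned strings. Couple it with the real run. The two coincide until the real run either moves to the sink or decodes a wrong memory with the correct tag.

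Condition on everything that precedes the drawing of a pair of shares, including the protocol messages sent with them. Each string returned in the next step is then a function of the corresponding share. Lemma 6(2) gives

$$\Pr[\text{real run accepts}]\le\Pr[\text{ideal run accepts}]+n2^{1-\lambda}. \tag{4}$$

It remains to show that the correlation between shares does not help in the ideal run. To *blank* a step is to replace its shares by independent uniform strings. We use the following observation.

> Suppose all steps after step $t$ are blanked. Suppose also that, for every fixing of the protocol's coins and of the strings issued at other steps, an event is a disjoint union of at most $q$ rectangles in the pair issued at step $t$. Then blanking step $t$ changes its probability by at most $q^{-2}$.

Indeed, the coins and the earlier shares determine the memory being shared, so Lemma 6(1) applies to each rectangle.

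First blank the steps of part 4, from last to first. In this part, the verifier's messages depend only on its coins. Acceptance is the disjoint union, over $b_0\in F$, of the events

$$\{\text{agent 1 passes its checks and }G(t_1,t_2)=b_0\}\cap\{\text{agent 2 answers }b_0\}.$$

These are rectangles, so the acceptance probability changes by at most $nq^{-2}$. By averaging, fix the blanked strings without lowering it.

Agent 2's answer is now a function $b(v')$, where $b$ is determined by $u$ and by its shares from parts 1–3. Let $E_i$ be the event that the $i$-th label of $\Lambda(b)$ exists and has value $a$ at $\theta$. Condition on the history through part 3 and apply Lemma 5. The acceptance probability is at most

$$O(\kappa^{-1/30})+\sum_{i\le2\kappa^{1/15}}\Pr[E_i].$$

The commitment precedes the relay, so $a$ depends only on $v$ and on agent 1's shares. The $i$-th label depends only on $u$ and on agent 2's shares. For fixed coins, $E_i$ is thus a disjoint union of $q$ rectangles, indexed by the value of $a$.

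Blank the steps of parts 1–3, again from last to first, at a total cost of $nq^{-2}$. Once the blanked strings are fixed, $a$ is a function of $v$ and the label is a function of $u$. Lemma 4 gives $\Pr[E_i]\le nq^{-2}+O(\kappa^{-1/10})$. Altogether, the ideal run accepts with probability at most

$$nq^{-2}+O(\kappa^{-1/30})+2\kappa^{1/15}\big(nq^{-2}+O(\kappa^{-1/10})\big)=O(\kappa^{-1/30})=O(2^{-\lambda}).$$

By (4), the real run accepts with probability less than $3n2^{-\lambda}$. Moreover,

$$3n2^{-\lambda}\,|S|^{1-\eta}\le6jn^2\,2^{-\eta\lambda}\le1.$$

So one run accepts with probability less than $|S|^{-(1-\eta)}$. The same bound holds conditionally on any history of the preceding runs, because that history merely fixes a pair of policies for the next run. Multiplying over the $j$ runs proves the theorem. ∎

*Proof of Theorem 4(b) and (c).* Given $0\le c<1/j$, choose $\eta$ so that $(1-\eta)j\ge\alpha$ and $c'=cj(1+\eta)<1$. The instances of Theorem 5 then belong to the $|S|^\alpha$-gap problem and satisfy $|\Omega|^{cT}\le2^{c'n}$.

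For (b), combine Theorem 1 with the succinct case. Padding gives NEXP-hardness. An algorithm with the stated running time would put $\mathrm{NTIME}(2^n)$ inside $\mathrm{NTIME}(2^{c'n}\mathrm{poly}(n))$, contradicting the nondeterministic time hierarchy [20].

For (c), apply the explicit case to a formula with between $2^{n-1}$ and $2^n$ clauses. Here $|\Omega|\log|\mathcal A|\le\mathrm{poly}(n)$ and $\mathrm{size}\le2^{O(n)}$. The algorithm would decide satisfiability in time $\exp(2^{c'n}\mathrm{poly}(n))$, contradicting ETH. ∎

Letting the number of blocks grow shows where NEXP-hardness ends.

**Corollary 1.** *For every $\eta\in(0,1)$, the gap problem with ratio $|S|^{T^{1-\eta}}$ is NEXP-hard. For every polynomial-time computable integer function $1\le\ell(T)\le T^{o(1)}$, the gap problem with ratio $|S|^{T/\ell(T)}$ is not NEXP-hard under polynomial-time many-one reductions.*

*Proof.* For the first claim, use Theorem 5 with parameter $1/2$ and $j=(2n)^{\lceil1/\eta\rceil}$. Then $j/2\ge(jn)^{1-\eta}\ge T^{1-\eta}$.

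For the second, use $\lceil T/\ell\rceil$ blocks in the proof of Theorem 4(a). This solves the problem in nondeterministic time $|\Omega|^{2\ell}\mathrm{poly}(\mathrm{size})\le2^{\mathrm{size}^{o(1)}}$. NEXP-hardness would contradict the time hierarchy. ∎

## 5 Conclusions

We have refined the NEXP-hardness of approximate decentralized control into a trade-off between ratio and time. For nonnegative rewards and under ETH, ratio $|S|^\alpha$ costs a search over policy trees of depth $T/(\lfloor\alpha\rfloor+1)$, and no smaller fraction of the horizon suffices. The deterministic upper bound and the lower bounds extend to every fixed number of agents greater than two. The block argument is unchanged, and the reduction can ignore the additional agents.

Two questions remain. First, our instances have more actions and observations than states, since a share must be delivered and returned in a single step. We do not know whether the same staircase holds for fixed alphabets. Second, without a hypothesis, the nondeterministic coefficient of $T$ is determined only within a factor of two: it lies between $1/(\lfloor\alpha\rfloor+1)$ and $2/(\lfloor\alpha\rfloor+1)$.
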